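\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Reg}{{\sf Reg}}

\begin{document}
\title{A Short Proof of the BanditLinQ Guarantee for\\
Dense D2D Networks with One-Bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the performance guarantee of BanditLinQ, the clustered upper confidence bound (UCB) scheduler that Kim and Lee proposed for device-to-device (D2D) networks with one-bit feedback. The guarantee consists of logarithmic regret against a quasi-optimal action and a bound on the throughput lost by that action. We give a short proof of both parts, with smaller constants. Each excess selection of an action is charged to a pair of sample counts, and one application of Hoeffding's inequality shows that the expected number of chargeable pairs is less than $1/4$. The usual three-way case distinction and the sum over time are not needed. We work under the two assumptions that are made inside the original proof, although not in the original statement. We also show, with two-link networks, that the statement is false if either assumption is dropped.
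\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{base} station (BS) that coordinates $K$ device-to-device (D2D) links must choose among $2^K$ on-off patterns. When each receiver reports only whether its packet was decoded, the value of a pattern has to be learned by trying it, and a dense network has too many patterns to try. The BanditLinQ algorithm of Kim and Lee \cite{KimLee} therefore splits the links into clusters and runs one upper confidence bound (UCB) learner in each cluster, with the network sum-throughput as the reward.

The main result on this algorithm is \cite[Theorem~2]{KimLee}. It bounds the regret against a quasi-optimal action by a multiple of $\ln n$, and it bounds the gap between that action and the optimal one. In this paper, we prove this result by a short counting argument, and we make explicit the assumptions on which it rests.

\subsection{Related Works}

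The proof in \cite{KimLee} follows the analysis of UCB1 by Auer, Cesa-Bianchi, and Fischer \cite{Auer}. A selection of an inferior action is attributed to one of three causes: that action is overestimated, the best action is underestimated, or the sample is still small. The probabilities of the first two causes are then summed over time and over two sample counts. The simplest proof known to us for the same index is that of Bubeck and Cesa-Bianchi \cite[Theorem~2.1]{Bubeck}. It keeps the three causes and, for each of the first two, sums over time and one sample count. The ``good event'' proofs in \cite[Ch.~7]{LS}, \cite[Ch.~1]{Slivkins}, and \cite{Krishnamurthy} are also short. However, they are written for a confidence radius tuned to the horizon, whereas the radius of BanditLinQ changes with the current time.

Our argument combines two known devices. The first is to bound the current time from below by the number of samples already taken, as done by Audibert, Munos, and Szepesv\'ari \cite{AMS}. The second is to apply Hoeffding's inequality to the difference of two sample means, which Kalvit and Zeevi \cite[Fact~1]{Kalvit} use to study the sampling rates of UCB. We arrange the two so that time disappears from the probabilistic part of the proof. We have not found this arrangement in earlier work.

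Identical deterministic learners are known to fall into step with one another. This was studied for pricing algorithms by Hansen, Misra, and Pai \cite{Hansen} and by Douglas, Provost, and Sundararajan \cite[Lemma~4]{Douglas}. Section~\ref{sec:role} applies their observation to BanditLinQ.

\subsection{Contributions}

\begin{itemize}
\item We prove both conclusions of \cite[Theorem~2]{KimLee} under the assumptions used there, for every clustering, every horizon, and every tie-breaking rule. The proof uses one family of events, one tail estimate, and one convergent series. The coefficient of $\ln n$ is no larger than the original one, and the additive constant drops from $1+\pi^2/3$ to $5/4$.

\item We show that the assumptions belong in the statement. Without the first, the regret can be linear. Without the second, the gap bound can fail. For clusters of equal size, we also identify what the algorithm learns in the physical network, and obtain a version of the guarantee that needs neither assumption.
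\end{itemize}

\section{System Model and Problem Statement}

In this section, we recall the setting of \cite{KimLee} in lighter notation.

\subsection{Network and Channel Model}

Let $g_{k,\ell}=d_{k,\ell}^{-\beta_{k,\ell}}$ be the path gain from transmitter $\ell$ to receiver $k$, and let $h_{k,\ell}[t]$ be the fading coefficient in block $t$. The fading is independent across links and i.i.d.\ across blocks. It is Nakagami-$m$ on direct links and Rayleigh on interfering links, with unit mean power. Under the scheduling action $\ba\in\{0,1\}^K$, receiver $k$ has the signal-to-interference-plus-noise ratio
\begin{align*}
{\sf SINR}_k[t](\ba)=\frac{a_kg_{k,k}|h_{k,k}[t]|^2}
{\sum_{\ell\ne k}a_\ell g_{k,\ell}|h_{k,\ell}[t]|^2+1/{\sf snr}}.
\end{align*}
Given target rates $r_k>0$, the one-bit reports determine the sum-throughput
\begin{align*}
\bar R[t](\ba)=\sum_{k=1}^K r_k\mathbf{1}\{\log_2(1+{\sf SINR}_k[t](\ba))>r_k\}.
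\end{align*}
It takes values in $[0,R]$, where $R=\sum_k r_k$. We write $\mu(\ba)=\E[\bar R[t](\ba)]$ and $\mu^\star=\max_{\ba}\mu(\ba)$.

\subsection{Clustered Link Scheduling Problem}

The links are partitioned into $C$ clusters of sizes $K_1,\ldots,K_C$. The partition is arbitrary, and blocks are counted from the moment it is fixed. In block $t$, cluster $c$ selects an action $\pi_c[t]\in\{0,1\}^{K_c}$, and the cooperative action is $\ba[t]=(\pi_1[t],\ldots,\pi_C[t])$.

The utility of action $j$ of cluster $c$ is the sum-throughput averaged over the actions $\bb$ of the other clusters:
\begin{align*}
\mu_c(j)=\E_{\bb\sim Q_{c,j}}[\mu(j,\bb)].
\end{align*}
The proof in \cite{KimLee} takes $Q_{c,j}$ to be uniform. We allow any distribution. Let $\hat j_c$ maximize $\mu_c$, and call $\hat\ba=(\hat j_1,\ldots,\hat j_C)$ the quasi-optimal action. Define
\begin{align*}
\Delta_{c,j}&=\mu_c(\hat j_c)-\mu_c(j),\qquad
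\delta_c=\mu^\star-\mu_c(\hat j_c),\\
\Delta^{\sf max}&=\max_{\ba}\,[\mu(\hat\ba)-\mu(\ba)]\ge0 .
\end{align*}
In \cite{KimLee}, the first term of $\delta_c$ is the best throughput that cluster $c$ can attain when the other clusters use their parts of an optimal action. This equals $\mu^\star$, so the two definitions agree. We take $\Delta_{c,j}>0$ for $j\ne\hat j_c$, since otherwise the regret bounds below are vacuous. The regret is
\begin{align*}
\Reg[n]=\sum_{t=1}^n\big(\mu(\hat\ba)-\mu(\ba[t])\big).
\end{align*}
The problem is to establish the two conclusions of \cite[Theorem~2]{KimLee}, namely
\begin{align}
\E[\Reg[n]]\le\Delta^{\sf max}\sum_{c=1}^C\sum_{j\ne\hat j_c}
\!\left(\frac{2^{K-K_c+3}R^2\ln n}{\Delta_{c,j}^2}+1+\frac{\pi^2}{3}\right)
\label{eq:KL1}
\end{align}
and
\begin{align}
\mu^\star-\mu(\hat\ba)\le\frac1C\sum_{c=1}^C\delta_c. \label{eq:KL2}
\end{align}

\section{Quasi-Optimal Link Scheduling with One-Bit Feedback}

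In this section, we describe the algorithm and its assumptions, and then state the guarantee.

\subsection{The BanditLinQ Algorithm}

After each block, every cluster records one throughput value for the action it selected. In the physical network, all clusters record $\bar R[t](\ba[t])$. Let $\hat\mu_{c,j}(s)$ be the average of the first $s$ values that cluster $c$ records for action $j$.

A cluster first tries each of its actions once, in lexicographic order. In every later block $t$, it selects an action $j$ that maximizes
\begin{align}
\hat\mu_{c,j}(s)+\gamma_cR\sqrt{\frac{\ln t}{s}},\qquad
\gamma_c=\sqrt{\alpha\,2^{K-K_c-1}}, \label{eq:index}
\end{align}
where $s$ is the number of selections of $j$ before block $t$. The constants in \eqref{eq:KL1} correspond to $\alpha=4$, the value used in \cite[Appendix~B]{KimLee}.

That appendix makes two assumptions. The first is introduced just before Hoeffding's inequality is applied, with uniform $Q_{c,j}$. The second is introduced, as a strict inequality, for the proof of \eqref{eq:KL2}.

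\begin{assumption}\label{as:fresh}
Given the past and $\pi_c[t]=j$, the value recorded by cluster $c$ in block $t$ is distributed as $\bar R[t](j,\bb)$, where $\bb\sim Q_{c,j}$ is independent of the fading.
\end{assumption}

\begin{assumption}\label{as:gap}
For every cluster $c$, $\mu_c(\hat j_c)\le\mu(\hat\ba)$.
\end{assumption}

Assumption~\ref{as:fresh} says that each cluster faces a stochastic bandit. Equivalently, the values it records are read in order from independent i.i.d.\ sequences, one for each action $j$, with mean $\mu_c(j)$ \cite[Sec.~4.6]{LS}. No independence between clusters is required.

For uniform $Q_{c,j}$ and $C\ge2$, this assumption is an idealization, since the clusters cannot all act uniformly and also all settle on one action. It describes a decoupled model, in which each cluster learns against freshly drawn interference and the regret is charged to $\ba[t]$. Section~\ref{sec:role} compares this model with the physical network.

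\subsection{Optimality of the BanditLinQ Algorithm}

The only inequality that we import is the following.

\begin{lemma}[Hoeffding]\label{lem:H}
Let $W_1,\ldots,W_N$ be independent, with $W_i$ confined to an interval of length $b_i$. Then, for $x>0$,
\begin{align*}
\Prob\Big[\sum_{i}(W_i-\E[W_i])\ge x\Big]\le\exp\Big(-\frac{2x^2}{\sum_i b_i^2}\Big).
\end{align*}
\end{lemma}
\begin{proof}
See \cite[Theorem~2]{Hoeffding}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:fresh} holds and that $\gamma_c\ge\sqrt2$ for all $c$. Then, for every tie-breaking rule and every $n\ge1$,
\begin{align}
\E[\Reg[n]]\le\Delta^{\sf max}\sum_{c=1}^C\sum_{j\ne\hat j_c}
\!\left(\frac{(\gamma_c+\sqrt2)^2R^2\ln n}{\Delta_{c,j}^2}+\frac54\right).
\label{eq:main}
\end{align}
Under Assumption~\ref{as:gap},
\begin{align}
\mu^\star-\mu(\hat\ba)\le\min_c\delta_c. \label{eq:gap}
\end{align}
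In particular, for $\alpha=4$, the two assumptions imply \eqref{eq:KL1} and \eqref{eq:KL2}.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The idea is to record a selection of an inferior action by the pair $(s,s')$, where $s$ and $s'$ count the earlier selections of that action and of the best one. Once $s$ is large, such a selection requires the difference of the two sample means to be misleading. This is a property of the pair alone, and it has probability at most $(s+s')^{-4}$. No pair is used twice, because $s$ increases with each selection. Hence nothing has to be summed over time. Table~\ref{tab:proofs} compares this argument with the earlier ones.

\begin{table}[!t]
\caption{Structure of the proofs for one inferior action.\label{tab:proofs}}
\centering
\begin{tabular}{c|c|c}
\hline
Proof & Deviation events & Summed over\\ \hline\hline
\cite{Auer}, \cite{KimLee} & two & $(t,s,s')$\\ \hline
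\cite{Bubeck} & two & $(t,s)$ and $(t,s')$\\ \hline
Appendix A & one & $(s,s')$\\ \hline
\end{tabular}
\end{table}

{\bf Remark 1 (Exploration cost):} The factor $2^{K-K_c}$ in \eqref{eq:KL1} comes only from the size of the bonus in \eqref{eq:index}. If each cluster uses $\gamma_c=\sqrt2$, then \eqref{eq:main} replaces $2^{K-K_c+3}$ by $8$. Under Assumption~\ref{as:fresh}, no extra exploration is needed to average out the other clusters.

{\bf Remark 2 (A weaker hypothesis):} The proof in \cite{KimLee} uses Assumption~\ref{as:fresh} only through the tail bound
\begin{align}
\Prob\big[|\hat\mu_{c,j}(s)-\mu_c(j)|\ge\epsilon\big]
\le2\exp\Big(-\frac{2s\epsilon^2}{2^{K-K_c}R^2}\Big). \label{eq:tail}
\end{align}
This bound alone also suffices for our argument. Take $\alpha=4$, and in Appendix A use $\gamma_c$ in place of $\sqrt2$ in the threshold of \eqref{eq:bad} and in $u$. A misleading pair then forces one of the two sample means to deviate by its own term of the threshold. By \eqref{eq:tail}, this has probability at most $4(s+s')^{-4}$. The same count gives \eqref{eq:KL1} with $2$ in place of $1+\pi^2/3$.

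\section{Role of the Assumptions}\label{sec:role}

In this section, we consider the physical network, in which all clusters record the same value. These results are not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:step}
Suppose that all clusters have the same size and break ties by the same deterministic rule. Then $\pi_1[t]=\cdots=\pi_C[t]$ for all $t$. Consequently, Assumptions~\ref{as:fresh} and~\ref{as:gap} hold when $Q_{c,j}$ is the point mass at $(j,\ldots,j)$.
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

For such clusters, \eqref{eq:KL1} and \eqref{eq:KL2} therefore hold without further assumptions, provided that $\mu_c(j)$ is taken to be $\mu(j,\ldots,j)$. The action being learned is then the best one of the form $(j,\ldots,j)$. In this case \eqref{eq:KL2} is an identity, and it does not say that the gap is small. For the uniform cluster utilities, the next result shows that both assumptions are needed.

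\begin{proposition}\label{prop:counter}
Let $K=C=2$, $m=1$, $r_1=r_2=1$, and $\alpha=4$, and let every $Q_{c,j}$ be uniform.
\begin{enumerate}
\item There is a physical network that satisfies Assumption~\ref{as:gap} and has $\E[\Reg[n]]\ge0.14\,n$ for every tie-breaking rule. Thus \eqref{eq:KL1} fails for large $n$.
\item There is a network in which \eqref{eq:KL2} fails.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

The two networks are listed in Table~\ref{tab:ex}. The second failure concerns only the function $\mu$, so it also occurs in the decoupled model, where Assumption~\ref{as:fresh} holds.

\begin{table}[!t]
\caption{Throughputs and uniform cluster utilities\\ of the two example networks.\label{tab:ex}}
\centering
\begin{tabular}{c|c|c}
\hline
 & Network 1 & Network 2\\ \hline\hline
$\mu(0,0),\ \mu(1,1)$ & $0,\ 0.3$ & $0,\ 0.4$\\ \hline
$\mu(1,0),\ \mu(0,1)$ & $0.8,\ 0.4$ & $0.8,\ 0.8$\\ \hline
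$\mu_1(0),\ \mu_1(1)$ & $0.2,\ 0.55$ & $0.4,\ 0.6$\\ \hline
$\mu_2(0),\ \mu_2(1)$ & $0.4,\ 0.35$ & $0.4,\ 0.6$\\ \hline
$\hat\ba$ & $(1,0)$ & $(1,1)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We proved the BanditLinQ guarantee, under the assumptions of its original proof, by counting misleading pairs of sample sizes. For $C=1$, the same argument proves the classical bound on the number of inferior selections made by UCB1. We also showed that neither assumption can be omitted, and that clusters of equal size with a common deterministic tie-breaking rule move in step in the physical network. We make no claim about the physical network when the cluster sizes differ.

\section{Appendix}

\subsection{Proof for Theorem \ref{thm:main}}
\begin{proof}
Fix a cluster $c$ and an action $j\ne\hat j_c$, and write $\gamma=\gamma_c$ and $\Delta=\Delta_{c,j}/R$. Consider the two independent i.i.d.\ sequences from which the values of $j$ and $\hat j_c$ are read. For $s,s'\ge1$, let
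\begin{align*}
D_{s,s'}=\frac{\hat\mu_{c,j}(s)-\hat\mu_{c,\hat j_c}(s')}{R}+\Delta,
\end{align*}
which has mean zero. Call the pair $(s,s')$ \emph{misleading} if
\begin{align}
D_{s,s'}\ge\sqrt{2\ln(s+s')}\left(\frac1{\sqrt s}+\frac1{\sqrt{s'}}\right). \label{eq:bad}
\end{align}
Lemma~\ref{lem:H} applies to $D_{s,s'}$ with $\sum_ib_i^2=1/s+1/s'$, and the square of the threshold in \eqref{eq:bad} is at least $2(1/s+1/s')\ln(s+s')$. So \eqref{eq:bad} has probability at most $(s+s')^{-4}$, and the number $Z$ of misleading pairs satisfies
\begin{align*}
\E[Z]\le\sum_{s,s'\ge1}(s+s')^{-4}\le\sum_{i\ge2}i^{-3}<\frac14 .
\end{align*}

Put $u=(\gamma+\sqrt2)^2\ln n/\Delta^2$. Suppose that $j$ is selected in a block $t\le n$, after $s>u$ selections of $j$ and $s'$ selections of $\hat j_c$. Since $s\ge1$, the initial trials are over, and so $s'\ge1$. Comparing the indices \eqref{eq:index} of the two actions gives
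\begin{align*}
D_{s,s'}\ge\Delta-\gamma\sqrt{\frac{\ln t}{s}}+\gamma\sqrt{\frac{\ln t}{s'}}
\ge\sqrt{2\ln t}\left(\frac1{\sqrt s}+\frac1{\sqrt{s'}}\right),
\end{align*}
where the second step uses $\Delta\ge(\gamma+\sqrt2)\sqrt{\ln t/s}$ and $\gamma\ge\sqrt2$. As $t>s+s'$, the pair $(s,s')$ is misleading. Different selections of $j$ have different values of $s$, and at most $u+1$ of them have $s\le u$. Hence $j$ is selected at most $u+1+Z$ times in the first $n$ blocks.

A block contributes no regret if every cluster selects $\hat j_c$, and at most $\Delta^{\sf max}$ otherwise. Summing $u+1+\E[Z]$ over $c$ and $j\ne\hat j_c$ therefore proves \eqref{eq:main}.

Assumption~\ref{as:gap} gives $\mu^\star-\mu(\hat\ba)\le\mu^\star-\mu_c(\hat j_c)=\delta_c$ for every $c$. This is \eqref{eq:gap}, which implies \eqref{eq:KL2}. Finally, for $\alpha=4$ we have $\gamma_c\ge\sqrt2$ and $(\gamma_c+\sqrt2)^2\le4\gamma_c^2=2^{K-K_c+3}$, so \eqref{eq:main} implies \eqref{eq:KL1}.
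\end{proof}

\subsection{Proof for Proposition \ref{prop:step}}
\begin{proof}
The clusters agree during the initial trials. If they have agreed in all blocks before $t$, then they hold the same counts and the same averages. They also have the same $\gamma_c$ and the same tie-breaking rule, so they agree in block $t$.

It follows that a cluster selecting $j$ records $\bar R[t](j,\ldots,j)$. The fading in block $t$ is independent of the past, so Assumption~\ref{as:fresh} holds with $\mu_c(j)=\mu(j,\ldots,j)$. All clusters then have the same maximizer, and $\mu_c(\hat j_c)=\mu(\hat\ba)$.
\end{proof}

\subsection{Proof for Proposition \ref{prop:counter}}
\begin{proof}
Take $g_{1,2}=3g_{1,1}$ and $g_{2,1}=3g_{2,2}$, and put $p_k=\exp(-1/({\sf snr}\,g_{k,k}))$. An active link succeeds when its ${\sf SINR}$ exceeds $1$, and the fading powers are independent unit exponentials. Thus link $k$ succeeds with probability $p_k$ when it is alone, and with probability $p_k/4$ when both links are active. The choices $(p_1,p_2)=(0.8,0.4)$ and $(0.8,0.8)$ give the two columns of Table~\ref{tab:ex}. With path-loss exponent $4$, the four distances in each network are within a factor of two of one another. They are therefore the sides of a quadrilateral, and both networks can be placed in the plane.

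In Network 1, $\mu(\hat\ba)=\mu^\star=0.8$. So Assumption~\ref{as:gap} holds, and no block has negative regret. The first two blocks use $(0,0)$ and $(1,1)$. Let $E$ be the event that the second block has positive throughput, so that $\Prob[E]=1-0.8\cdot0.9=0.28$.

We claim that on $E$ the clusters agree in every block. Suppose that they agree before block $t\ge3$. Then they have the same counts $s_0,s_1$, the average $0$ for action $0$, and the same positive rational average $q$ for action $1$. Since $\gamma_cR=4$, a tie in \eqref{eq:index} would mean
\begin{align*}
q=4\sqrt{\ln t}\,\big(s_0^{-1/2}-s_1^{-1/2}\big),
\end{align*}
which would make $\ln t$ algebraic. This is impossible, because the logarithm of an integer $t\ge2$ is transcendental by the Hermite--Lindemann theorem. So there is no tie, and the clusters agree in block $t$.

On $E$, only $(0,0)$ and $(1,1)$ are ever used, and each block has regret at least $0.5$. Hence $\E[\Reg[n]]\ge0.14\,n$. All the gaps $\Delta_{c,j}$ are positive, so the right side of \eqref{eq:KL1} is $O(\ln n)$. This proves the first part.

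In Network 2, $\mu^\star-\mu(\hat\ba)=0.8-0.4=0.4$, while $\delta_1=\delta_2=0.8-0.6=0.2$. This proves the second part.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KimLee}
D.~Kim and N.~Lee, ``BanditLinQ: A scalable link scheduling for dense D2D networks with one-bit feedback,'' arXiv:2304.12585, 2023.

\bibitem{Auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Mach. Learn.}, vol.~47, pp.~235--256, 2002.

\bibitem{Bubeck}
S.~Bubeck and N.~Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, vol.~5, no.~1, pp.~1--122, 2012.

\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge, U.K.: Cambridge Univ. Press, 2020.

\bibitem{Slivkins}
A.~Slivkins, ``Introduction to multi-armed bandits,'' arXiv:1904.07272, 2019.

\bibitem{Krishnamurthy}
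V.~Krishnamurthy, ``Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem,'' arXiv:2512.18409, 2025.

\bibitem{AMS}
J.-Y.~Audibert, R.~Munos, and C.~Szepesv\'ari, ``Exploration--exploitation tradeoff using variance estimates in multi-armed bandits,'' \emph{Theor. Comput. Sci.}, vol.~410, no.~19, pp.~1876--1902, 2009.

\bibitem{Kalvit}
A.~Kalvit and A.~Zeevi, ``A closer look at the worst-case behavior of multi-armed bandit algorithms,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2106.02126.

\bibitem{Hansen}
K.~T.~Hansen, K.~Misra, and M.~M.~Pai, ``Frontiers: Algorithmic collusion: Supra-competitive prices via independent algorithms,'' \emph{Marketing Sci.}, vol.~40, no.~1, pp.~1--12, 2021.

\bibitem{Douglas}
C.~Douglas, F.~Provost, and A.~Sundararajan, ``The illusion of collusion,'' arXiv:2411.16574, version of Feb.~2026.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

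\end{thebibliography}
\end{document}
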